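# Fermi Sets on the sphere, the torus and surfaces of higher genus

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fermi Sets write a fermionic wavefunction as a sum of $K$ antisymmetric cores times symmetric factors. In the plane, a Vandermonde core makes this form universal with $K$ independent of the particle number $N$. We show that such a bound survives on every closed orientable surface, although the planar core does not. For genus $g$, any magnetic flux and $m$ internal states, $(m+1)(mg+1)$ fixed complex Slater determinants suffice to approximate every continuous wavefunction uniformly. For spinless fermions, three explicit determinants suffice on the torus. On the sphere the spinless minimum is two, except at the flux of a filled lowest Landau level, where it is one. For $N\ge6$ spin-½ fermions on the torus, no two fixed determinants suffice. Fixed pairwise products need more than $N/2$ terms for spinless fermions at zero flux. The dependence on genus cannot be removed, even when the orbitals are learned for each target.

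---

Neural wavefunctions for two-dimensional electrons are often optimized on a surface without boundary. Moiré materials are simulated in periodic supercells [1], and quantum Hall liquids are placed on a sphere or a torus [2,3]. A trial state in such a calculation must obey the boundary conditions exactly, since a jump across the cell boundary has infinite kinetic energy.

The Fermi Sets architecture of Fu [4,5] takes the form

$$
\psi\approx\sum_{k=1}^K\phi_k\,\eta_k, \tag{1}
$$

with symmetric factors $\phi_k$ and antisymmetric cores $\eta_k$. On a compact planar domain it is universal with just two cores, $\prod_{i<j}(z_i-z_j)$ and its conjugate. This guarantee has since been invoked in applications [6]. It covers both families of cores proposed in Ref. [4], because the Vandermonde polynomial is at once a pairwise product and a Slater determinant.

A closed surface has no global coordinate $z$. At zero flux one can embed the surface in $\mathbb R^3$ and use the construction of Ye *et al.* [7], but this takes $3N+1$ determinants. *Does a bounded number of determinants belong to two dimensions, or only to the plane?*

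In this work we show that the count stays bounded on every closed orientable surface. The cores are filled Landau levels with a few orbitals replaced. Pairwise products admit no such bound, so the two families of cores behave very differently once the surface is closed.

*Signature encoders on a closed surface—* Let $\Sigma$ be a closed, connected, oriented surface of genus $g$. Let $E$ be a Hermitian line bundle on $\Sigma$ whose degree $q$ is the number of flux quanta. Periodic and twisted boundary conditions correspond to $g=1$, $q=0$.

A particle with $m$ internal states has coordinate $x=(\boldsymbol r,s)$ in $X=\Sigma\times\{1,\dots,m\}$. We do not fix the population of each internal state. An orbital is a continuous section of $E$ over $X$. A wavefunction is a continuous antisymmetric section of $E\boxtimes\cdots\boxtimes E$ over $X^N$, where $N\ge2$. The factors $\phi_k$ are continuous symmetric complex functions on $X^N$.

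Following Ref. [5], we call $\boldsymbol\eta=(\eta_1,\dots,\eta_K)$ a *signature encoder* if it vanishes only at collisions $x_i=x_j$. For fixed cores, this is equivalent to universality of Eq. (1) in the uniform norm. Indeed, the choice

$$
\phi_k=\frac{\psi\,\overline{\eta_k}}{|\boldsymbol\eta|^2+\epsilon}
$$

has error $\epsilon|\psi|/(|\boldsymbol\eta|^2+\epsilon)$. For an encoder this decreases to zero pointwise as $\epsilon\downarrow0$, hence uniformly by Dini's theorem. Conversely, a common zero away from collisions is inherited by every sum (1).

Let $K_*$ be the least number of Slater determinants in a signature encoder. A complex determinant counts once, so a planar domain has $K_*=1$ in this convention. The table collects the main cases proved below. Each row holds for every flux.

| System | $K_*$ |
|---|---|
| Sphere, spinless | $1$ if $q=\pm(N-1)$, otherwise $2$ |
| Torus, spinless | $2$ or $3$, and $2$ if $q=\pm N$ |
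| Torus, spin ½, $N\ge6$ | between $3$ and $9$ |
| Genus $g$, spinless, $N\ge2g$ | between $\lfloor\log_2(g+1)\rfloor+1$ and $2g+2$ |

*Why the planar cores fail—* Each description of the Vandermonde polynomial meets its own obstruction.

**Proposition 1.** *Let $m=1$.*

*(a) If $q=0$, an encoder made of products $\prod_{i<j}f_k(\boldsymbol r_i,\boldsymbol r_j)$, with each $f_k$ continuous, complex and antisymmetric, has $K>N/2$.*

*(b) A single Slater determinant can be an encoder only if $g=0$ and $|q|=N-1$.*

*Proof.* (a) Suppose an antisymmetric $f$ has no zero off the diagonal. In a local coordinate, $v\mapsto f(v,-v)$ is odd on a small circle, so its winding number is odd. Sliding the pair shows that $v\mapsto f(0,-2v)$ has the same winding number. But $f(0,\cdot)$ is nowhere zero outside the small disc, so this winding number is zero, a contradiction.

Each $f_k$ therefore vanishes at some pair of distinct points. If $2K\le N$, one collision-free configuration contains all these pairs.

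(b) Suppose $\eta$ is such a determinant, and freeze $N-2$ particles. Up to a nonzero constant, $\eta$ becomes $\varphi(z)\varphi'(w)-\varphi'(z)\varphi(w)$ for two orbitals $\varphi,\varphi'$. Hence $[\varphi:\varphi']$ maps the punctured surface continuously and injectively into $\mathbb{CP}^1$. By invariance of domain it is an open embedding. This forces $g=0$, and it shows that $\eta$ winds by $\pm1$ when one particle circles another.

The sign is locally constant on the connected space of ordered configurations of $N-1$ particles. By antisymmetry it is the same around each of them. The winding numbers of a section of $E$ add up to $q$, so $q=\pm(N-1)$. ∎

*Signature encoders from Landau levels—* A filled lowest Landau level is a determinant of holomorphic sections. Its zeros away from collisions are governed by a center-of-mass coordinate, whose complex dimension is the genus [3,8]. We use this classical fact in the following form.

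**Lemma 2.** *Let $C$ be a compact connected Riemann surface of genus $G$, and let $n\ge1$. There are $G+1$ holomorphic line bundles of degree $n+G-1$, each with $n$ holomorphic sections, such that the $G+1$ determinants never all vanish at $n$ distinct points.*

*Proof.* Write $\operatorname{Pic}^d$ for the irreducible $G$-dimensional variety of line bundles of degree $d$ on $C$ [9]. The bundles in $\operatorname{Pic}^{G-1}$ that have a nonzero section form a proper closed subvariety $\Theta$, which is empty if $G=0$.

By Riemann–Roch, any $L$ of degree $n+G-1$ has $n$ independent sections. If their determinant vanishes at a set $D$ of $n$ distinct points, then $L(-D)\in\Theta$. Equivalently, $\mathcal O(D)$ lies in

$$
Z_L=\{M\in\operatorname{Pic}^n: L\otimes M^{-1}\in\Theta\}.
$$

Any given finite subset of $\operatorname{Pic}^n$ is missed by $Z_L$ for generic $L$. Choose $L_1,L_2,\dots$ in turn, so that each $Z_{L_k}$ misses a point of every irreducible component of the preceding intersection. The dimension of the intersection drops at each step, and after $G+1$ steps it is empty. ∎

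These orbitals generally carry the wrong flux. An envelope can correct the flux, but it must then vanish somewhere, and a particle at that point kills the determinant. Moving the zero from one determinant to the next would require $N+1$ determinants. We instead keep the zero fixed and supply a spare orbital for a particle that occupies it. By Pauli exclusion, at most one particle of each internal state can do so.

On the sphere at zero flux, take the stereographic coordinate $z$ and the envelope $\gamma=e^{-|z|^2}$. Listing orbitals inside the determinant, we obtain

$$
\eta_0=\det[\gamma,\gamma z,\dots,\gamma z^{N-1}],\qquad
\eta_1=\det[\gamma,\gamma z,\dots,\gamma z^{N-2},1]. \tag{2}
$$

Away from collisions, $\eta_0$ vanishes only if a particle sits at $z=\infty$. In that case $\eta_1$ reduces to the nonzero Vandermonde determinant of the other particles, times their envelopes. The same idea gives our first main result.

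**Theorem 3.** *For all $g,q,m$ and $N$,*

$$
K_*\le(m+1)(mg+1), \tag{3}
$$

*with smooth orbitals. If $m=1$ and $|q|=N+g-1$, then $K_*\le g+1$.*

*Proof.* Fix $P\in\Sigma$, and remove the $m$ points $P_s=(P,s)$ from $X$. The remainder $X^\circ$ is diffeomorphic to an open subset of the connected sum of $m$ copies of $\Sigma$. Give this connected sum a complex structure and call it $C$. Its genus is $G=mg$.

For each $j=0,\dots,\min(m,N)$, apply Lemma 2 with $n=N-j$, reading an empty determinant as $1$. Let $L$ be one of the resulting bundles, with sections $\sigma_1,\dots,\sigma_{N-j}$. Complex line bundles on open surfaces are trivial, so $E\otimes L^{-1}$ has a smooth nowhere-zero section $\gamma$ over $X^\circ$. Multiply $\gamma$ by a positive function that decays fast enough for every $\gamma\sigma_i$ to extend smoothly by zero at the punctures.

Choose smooth orbitals $\beta_1,\dots,\beta_j$ with $\beta_i(P_s)=s^{i-1}$ in a fixed frame of $E_P$, and form

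$$
\eta_{j,L}=\det[\gamma\sigma_1,\dots,\gamma\sigma_{N-j},\beta_1,\dots,\beta_j].
$$

There are at most $(m+1)(G+1)$ such determinants.

Consider a collision-free configuration that occupies exactly $j$ punctures. The matrix of $\eta_{j,L}$ is block triangular. One diagonal block is a Vandermonde matrix in the $j$ distinct labels $s$. The other is the Landau-level matrix of the remaining particles, scaled by nonzero envelopes. By Lemma 2 it is invertible for at least one $L$. This proves (3).

If $m=1$ and $q=N+g-1$, apply Lemma 2 to $\Sigma$ itself with $n=N$. Each $L$ is smoothly isomorphic to $E$, so no puncture is needed. Complex conjugation handles negative $q$. ∎

Together with Proposition 1(b), this determines $K_*$ for spinless fermions on the sphere, and on the torus at $|q|=N$.

*Three determinants on the torus—* For spinless fermions on a torus, Eq. (3) gives four determinants. One can be saved by letting two determinants share the nonholomorphic part of their spare orbital.

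Let $T=\mathbb C/\Lambda$. Let $\mathcal R$ be the $N$-dimensional space spanned by $1,\wp,\wp',\dots,\wp^{(N-2)}$, where $\wp$ is the Weierstrass function. We need one classical fact: an elliptic function whose only pole is at $0$ and has order $n$ has exactly $n$ zeros, counted with multiplicity, and they add up to $0$ in $T$.

Choose distinct nonzero points $w_1,w_2\in T$, and put

$$
V_k=\{f\in\mathcal R:f(w_k)=0\},\qquad
\rho(z)=\wp^{(N-1)}(z)-\wp^{(N-1)}(w_2).
$$

Each $V_k$ has dimension $N-1$, and $\rho$ has a pole of order exactly $N+1$.

Let $U$ be a small closed disc about $0$ that avoids $w_1$ and $w_2$. Fix local frames of $E$ on $U$ and near each $w_k$. Choose smooth nowhere-zero sections of $E$ as follows:

- $\chi_0$ on $T\setminus\{0\}$, equal to $z^qe^{-1/|z|^2}$ on $U$.
- $\chi_k$ on $T\setminus\{0,w_k\}$ for $k=1,2$, equal to $z^{q+1}e^{-1/|z|^2}$ on $U$ and to $1/(z-w_k)$ near $w_k$.

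They exist because the prescribed winding numbers add up to $q$ in each case. Finally, let $\beta$ be a smooth orbital supported in $U$ with $\beta(0)\ne0$. Writing a space of orbitals for any basis of it, define

$$
\eta_0=\det[\chi_0\mathcal R],\qquad
\eta_1=\det[\chi_1V_1,\ \beta],\qquad
\eta_2=\det[\chi_2V_2,\ \beta+\chi_2\rho]. \tag{4}
$$

All these orbitals extend smoothly to $T$. Equation (4) is our second main result.

**Theorem 4.** *For spinless fermions on any two-dimensional torus, at any flux and particle number, the three determinants (4) form a signature encoder.*

*Proof.* Let $D$ be a set of $N$ distinct points with sum $Z\in T$. If $f\in V_k$ and $\chi_kf$ vanishes at some distinct nonzero points, then $f$ vanishes at those points and at $w_k$. The zero at $w_k$ is double if $w_k$ is among them.

*Case 1: $0\notin D$ and $Z\ne0$.* If $\eta_0=0$, a nonzero $f\in\mathcal R$ vanishes on $D$. These are all its zeros, so $Z=0$, a contradiction.

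*Case 2: $0\in D$.* In $\eta_1$ and $\eta_2$, only the last orbital is nonzero at $0$. If $\eta_k=0$, there is therefore a nonzero $f\in V_k$ such that $\chi_kf$ vanishes on $D\setminus\{0\}$. The $N$ zeros of $f$ are these points and $w_k$, so $Z+w_k=0$. This cannot hold for both $k$.

*Case 3: $0\notin D$ and $Z=0$.* Since $\chi_1=\chi_2$ on $U$, there is a single function $u$ on $T\setminus\{0\}$, vanishing outside $U$, with $\beta=\chi_1u=\chi_2u$.

Suppose $\eta_1=0$. Then a nontrivial combination $\chi_1(f_1+cu)$ with $f_1\in V_1$ vanishes on $D$. If $c=0$, then $f_1$ has $N+1$ zeros and is identically zero. So we may take $c=1$, and

$$
f_1+u=0\quad\text{on }D.
$$

This also holds if $w_1\in D$, since both terms vanish there. In the same way, $\eta_2=0$ gives $f_2\in V_2$ with

$$
f_2+u+\rho=0\quad\text{on }D.
$$

If both hold, the elliptic function $\rho+f_2-f_1$ vanishes on $D$. Its pole has order exactly $N+1$, so it has one more zero, at $-Z=0$. That point is its pole, a contradiction. ∎

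*Lower bounds for fermions with spin—* Let $B$ be the space of unordered collision-free configurations. Let $\xi$ be the rank-$N$ bundle on $B$ with fiber $\bigoplus_iE_{x_i}$. Wavefunctions restrict to sections of $\det\xi$, and the orbitals of a Slater determinant trivialize $\xi$ wherever the determinant is nonzero. The standard cup-product argument [10] gives the following test.

> If $K$ determinants have no common zero on a family of configurations, then every product of $K$ Chern classes of $\xi$ of positive degree vanishes on that family.

Indeed, the $k$th factor lifts to cohomology relative to $\{\eta_k\ne0\}$, and these open sets cover the family. The test applies with integer or mod 2 coefficients, and it allows orbitals that mix internal states.

**Theorem 5.**

*(a) On the sphere, let $N>m\ge2$. If $2(N-m)$ does not divide $m!\,q^m$, then $K_*=m+1$, so (3) is attained.*

*(b) On the torus, if $q\ne0$ and $N\ge m$, then $K_*\ge m+1$.*

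*(c) On the torus, if $m=2$ and $N\ge6$, then $K_*\ge3$ at every flux.*

*Proof.* Let $\omega_s$ denote the generator of $H^2$ of the $s$th copy of $\Sigma$.

(a) Put one particle in each of the first $m-1$ internal states and $n=N-m+1$ particles in the last. The configurations of these $n$ particles form the complement of the discriminant in $\operatorname{Sym}^nS^2=\mathbb{CP}^n$. The discriminant is irreducible of degree $2n-2$, so the hyperplane class $H$ has order exactly $2n-2$ on the complement.

Multiply the $n$-particle Vandermonde determinant by an envelope whose only zero is at $P$. It then vanishes along the hyperplane of configurations containing $P$, with winding number $q-n+1$. Hence

$$
c_1=q(\omega_1+\dots+\omega_{m-1})+(q-n+1)H.
$$

The coefficient of $\omega_1\cdots\omega_{m-1}$ in $c_1^m$ is $m!\,q^{m-1}(q-n+1)H$. Since $m!$ is even, this equals $m!\,q^mH$, which is nonzero by assumption. Thus $K_*>m$, and (3) gives equality.

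(b) Put $N_s\ge1$ particles in state $s$, and translate each of the $m$ groups rigidly and independently. On this family $c_1=q\sum_sN_s\omega_s$, so $c_1^m\ne0$.

(c) For $q\ne0$ this follows from (b). For $q=0$, the Supplementary Material shows that $c_1c_2\ne0$. ∎

*Learnable orbitals and higher genus—* Theorem 5 concerns cores fixed in advance. Fermi Sets may also learn their orbitals, which lets the cores depend on the target. Even with this freedom, no single value of $K$ serves all surfaces.

**Theorem 6.** *Let $m=1$, let $q$ be arbitrary, and let $t\ge1$ be an integer with $h=2^t-1\le g$.*

*(a) If $N\ge2h$, then $K_*>t$.*

*(b) If $t\ge2$ and $N\ge4h+1$, there is a wavefunction $\psi$ with $\|\psi\|_\infty=1$ at uniform distance at least $1$ from every sum (1) with $t-1$ Slater determinants, whatever their continuous orbitals.*

*Proof.* (a) In one handle, take two simple closed curves $a,b$ that cross once, and put one particle on each. Remove from the parameter torus $a\times b$ a small disc about the collision. Along its boundary the relative coordinate turns by $2\pi$, which is homotopic to two successive exchanges. The family of unordered pairs therefore extends over a Möbius band whose core is one exchange.

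We obtain a closed surface $M_1$ of collision-free pairs. Its permutation bundle is the complexification of $\mathbb R\oplus\ell$, where the real line bundle $\ell$ is nontrivial along the core and trivial off it. Thus $w_1(\ell)$ is dual to the core. The core has odd self-intersection, so $\lambda_1=w_1(\ell)^2$ is the nonzero class in $H^2(M_1;\mathbb F_2)$. It is the mod 2 reduction of $c_1(\ell\otimes\mathbb C)$.

Repeat this in $h$ disjoint handles, and park the other particles elsewhere. The particles avoid some point of $\Sigma$, on whose complement $E$ is trivial. On $M=M_1\times\dots\times M_h$ we have, modulo 2,

$$
c(\xi)=\prod_{i=1}^h(1+\lambda_i),\qquad\lambda_i^2=0,
$$

and therefore

$$
c_1c_2c_4\cdots c_{2^{t-1}}=\binom{h}{1,2,4,\dots,2^{t-1}}\lambda_1\cdots\lambda_h\ne0. \tag{5}
$$

The multinomial coefficient is odd because its parts add without binary carries. This proves (a).

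(b) Put $y=c_2c_4\cdots c_{2^{t-1}}$. Modulo 2 we have $c_1^2=0$ and $c_1y\ne0$, so $y$ is not a multiple of $c_1$. Let $S\to M$ be the unit circle bundle of $\det\xi$. By the Gysin sequence, $y$ stays nonzero on $S$. Moreover, $\det\xi$ has a tautological unit section over $S$.

The manifold $S$ has dimension $2h+1$, so it embeds in $\mathbb R^{4h+2}$. Use the embedding coordinates as the positions of $2h+1$ parked particles, each in its own small disc. This embeds $S$ in $B$ without changing the isomorphism class of $\xi$ on it. Extend the unit section to a compactly supported section $\psi$ over $B$ with $|\psi|\le1$.

Since $y$ is a product of $t-1$ Chern classes, any $t-1$ determinants have a common zero on $S$. There the sum (1) vanishes, while $|\psi|=1$. ∎

*Comparison with earlier constructions—* The universality theorem of Ref. [4] concerns Euclidean domains, and our lower bounds do not contradict it. Ref. [5] treats periodic systems by applying a lattice encoder to the Fourier coefficients of $\psi$, which does not give the real-space form (1). Carleo and Rossi [11] prove that one or two fixed determinants suffice on $\mathbb R^d$, $d\le3$, in the Sobolev norms $H^1$ and $H^2$. Those norms permit the removal of zero sets of high codimension, which uniform approximation does not. For uniform approximation on closed surfaces we know of no earlier bound better than linear in $N$ [7].

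Several ingredients are classical. The elliptic determinant underlying $\eta_0$ in Eq. (4) was evaluated by Frobenius and Stickelberger [12]. The planarity part of Proposition 1(b) is the familiar obstruction to complex Haar systems [13]. Characteristic classes of $\xi$ are the standard tool for $k$-regular embeddings [14,15]. Landau levels by themselves give an encoder only at $|q|=N+g-1$. The spare orbitals remove that restriction and, in particular, reach zero field.

We have not decided whether two determinants suffice for spinless fermions on the torus when $|q|\ne N$. The growth of $K_*$ with genus is located only between logarithmic and linear. Our results concern representation in two dimensions, and they make no claim about training cost or about three-dimensional periodic cells.

## Supplementary Material

### Spin-½ fermions on the torus at zero flux

We complete the proof of Theorem 5(c). Take $E$ trivial, with four spin-up particles and $N-4\ge2$ spin-down particles. Consider the quotient map

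$$
\pi:T^N\to Y=\operatorname{Sym}^4T\times\operatorname{Sym}^{N-4}T
$$

by $\Gamma=S_4\times S_{N-4}$. The space $Y$ is a compact complex manifold, and the chosen sector of $B$ is the complement of its collision locus $\Delta$. The bundle $\xi$ extends over $Y$, with fiber $H^0(\mathcal O_{D_\uparrow})\oplus H^0(\mathcal O_{D_\downarrow})$ over a pair of divisors [16].

### Classes supported on collisions pull back to even classes

**Lemma 7.** *If $y\in H^*(Y;\mathbb Z)$ vanishes modulo 2 on $Y\setminus\Delta$, then $\pi^*y$ vanishes modulo 2.*

*Proof.* Choose a regular $\Gamma$-equivariant triangulation of $T^N$. The transfer $\tau$ sends a simplex of $Y$ to the sum of all $|\Gamma|$ translates of one of its lifts. It is a chain map, and $\tau\pi_*$ is the sum over $\Gamma$ [17].

Write $\mathrm{PD}$ for Poincaré duality. The classes $\tau(\mathrm{PD}\,y)$ and $\mathrm{PD}(\pi^*y)$ are both $\Gamma$-invariant, and both push forward to $|\Gamma|\,\mathrm{PD}\,y$. Applying $\tau\pi_*$ shows that $|\Gamma|$ annihilates their difference. Since $H_*(T^N;\mathbb Z)$ is torsion free, they are equal.

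By the hypothesis and Lefschetz duality, $\mathrm{PD}\,y$ is represented modulo 2 by a cycle in $\Delta$. Every lift of a simplex in $\Delta$ is fixed pointwise by a transposition, so it occurs in the transfer with even multiplicity. Hence $\tau(\mathrm{PD}\,y)=0$ modulo 2. ∎

### Evaluation on a six-dimensional torus

Add the particles of one spin to their divisor one at a time. The kernel of $\mathcal O_{D+z}\to\mathcal O_D$ is the fiber of $\mathcal O(-D)$ at $z$. This filters $\pi^*\xi$ with line bundles as quotients, and gives

$$
\pi^*c(\xi)=\prod_{i=1}^N\Big(1-\sum_{\substack{j<i\\ s_j=s_i}}\delta_{ji}\Big), \tag{S1}
$$

where $\delta_{ji}$ is the class dual to $\{z_j=z_i\}$.

Let $a,b\subset T$ be simple closed curves that cross once. Particles $1,\dots,4$ have spin up. Restrict to the six-dimensional torus in $T^N$ given by

$$
z_2\in a,\quad z_3\in b,\quad z_4\in T,\quad z_{N-1}\in a,\quad z_N\in b,
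$$

with all other particles fixed at distinct points off $a\cup b$. Modulo 2, Eq. (S1) becomes $(1+\mu_1)(1+\mu_2)(1+\mu_3)$, where

$$
\mu_1=\delta_{23},\qquad \mu_2=\delta_{N-1,N},\qquad \mu_3=\delta_{14}+\delta_{24}+\delta_{34}.
$$

The product $\mu_1\mu_2$ is dual to the two-torus on which $z_2,z_3,z_{N-1},z_N$ sit at the crossing and only $z_4$ moves. On that two-torus $\mu_3$ has degree $3$, so $\mu_1\mu_2\mu_3\ne0$ modulo 2.

Every class of positive degree squares to zero in the mod 2 cohomology of a torus. On the six-dimensional torus we therefore have

$$
\pi^*(c_1c_2)=(\mu_1+\mu_2+\mu_3)(\mu_1\mu_2+\mu_1\mu_3+\mu_2\mu_3)=3\mu_1\mu_2\mu_3\ne0 .
$$

By Lemma 7, $c_1c_2$ is nonzero on $Y\setminus\Delta$. Any two Slater determinants thus have a common collision-free zero, which proves Theorem 5(c). ∎
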